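# Nonparametric Instrumental Regression without Tuning: an Oracle Inequality and the Limits of Adaptation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We estimate the function φ defined by E[Y − φ(Z) | W] = 0 from N i.i.d. observations. The pair (Z, W) has a Hölder density of unknown order ρ on $[0,1]^{p+q}$, with margins bounded below, and E[Y² | W] is bounded. No link between the operator and a known basis is assumed. If φ has p/4 derivatives in mean square, one estimator matches the risk of the best Tikhonov estimator based on the true operator, up to a constant and two explicit remainders. The number p/4 cannot be lowered for any estimator. Under a source condition of order β, with 2ρ ≥ max(p,q) max(β,1/β), the squared error has the minimax order $N^{-\beta/(\beta+1+s)}$, where s < 1 describes the decay of the singular values. This improves the order $N^{-\beta/(\beta+2)}$ of Darolles, Florens and Renault, which requires β and ρ to be known. For q ≤ p we also determine all the families of rate exponents that one estimator can attain on these classes.

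Key words: instrumental variables, ill-posed problem, source condition, oracle inequality, adaptation, minimax rate

## 1 Introduction

Consider the structural equation

$$Y=\varphi(Z)+U,\qquad E[U\mid W]=0,\tag{1.1}$$

with p endogenous regressors Z and q instruments W. To recover φ one must invert the unknown operator $Tg=E[g(Z)\mid W]$.

Darolles, Florens and Renault (2002), hereafter DFR, use kernel smoothing and Tikhonov regularization. Their Theorem 4.2 bounds the squared error by $N^{-\beta/(\beta+2)}$. Here β ≤ 2 is the order of a source condition, and the smoothness ρ of the density must satisfy p/(2ρ) ≤ β/(2+β). The regularization parameter is chosen from β and the bandwidth from ρ. The published version, Darolles, Fan, Florens and Renault (2011), has the same exponent.

Later work follows three lines.

*i)* Faster rates are available when the tuning may depend on the model. Hall and Horowitz (2005), Chen and Reiss (2011) and Meunier, Li, Christensen and Gretton (2024) obtain minimax rates under conditions that link T to a given basis or scale. For source conditions, see Johannes, Van Bellegem and Vanhems (2011), Babii and Florens (2017) and Bennett et al. (2023).

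*ii)* Loubes and Marteau (2009), Johannes and Schwarz (2010), Horowitz (2014) and Chen, Christensen and Kankanala (2025) choose a sieve dimension from the data. They need a known basis that diagonalizes T, or that satisfies a link or stability condition.

*iii)* Closest to our problem, Tan and Syrgkanis (2026) adapt to β by a discrepancy principle. Their rule takes valid bounds on the statistical errors as inputs, which in the DFR model is information about ρ. Ghassami, Robins and Rotnitzky (2025) study cross-validation, and their upper bounds indicate a possible loss of rate.

We ask what is possible with no link condition and no given error bound. Under Assumptions A.1 and A.2 below (a Hölder density on a cube, margins bounded below, a bounded conditional second moment), we obtain three results.

Theorem 4.1 is an oracle inequality for a fully data-driven estimator. It needs no source condition, only smoothness p/4 for φ. Theorem 4.2 deduces rates under a source condition when ρ min(β,1) ≥ p/4. If 2ρ ≥ max(p,q) max(β,1/β), the rate is minimax and has no logarithmic factor. Theorem 4.3 and its corollary show that the threshold p/4 is exact. For q ≤ p they describe every possible compromise below it. When q > p, there is a range of parameters in which we do not prove our exponent optimal.

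**Example 1.1:** Take p = q = 1, ρ = 2 and β = 1, a case discussed by DFR. Their bound is $N^{-1/3}$ with β and ρ known. Ours is $N^{-5/11}$ with both unknown, and it cannot be improved.

Several tools are borrowed: the method of Lepski (1990), selection by pairwise tests (Birgé (2006)), the perturbation bound of Wedin (1972), and the mixtures of Ingster (1987). The number p/4 is familiar from the estimation of quadratic functionals (Bickel and Ritov (1988)), whose U-statistics we use. The negative result is similar in spirit to Bakushinskii's (1984) objection to regularizing without a noise level.

## 2 The instrumental regression and its regularity

### 2.1 Definition

Let F be the law of (Y, Z, W), and let $\|\cdot\|_F$ denote the norms of $L^2_F(Z)$ and $L^2_F(W)$. The Lebesgue L² norm is $\|\cdot\|_2$. We put d = p∨q and d₀ = p∧q.

**Assumption A.1:** *(Z, W) has a density f on $[0,1]^{p+q}$ whose Hölder norm of order ρ > 0 is at most L. In particular f ≤ L. The margins $f_Z$ and $f_W$ are at least 1/L.*

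**Assumption A.2:** *E[Y² | W] ≤ L, and the equation Tφ = E[Y | W] has a solution. The solution of minimal norm, denoted by φ, satisfies $\|\varphi\|_F\le L$.*

These assumptions allow unbounded and heteroskedastic errors. If T is one to one, φ is the unique solution of (1.1). Our upper bounds do not use injectivity, and our lower bounds hold even when it is imposed.

**Assumption A.3(a):** *For each j ≥ 0, φ is within $L(j+1)2^{-ja}$ in $\|\cdot\|_2$ of a function that is a polynomial of degree at most L on each dyadic cube of side $2^{-j}$.*

Every function in the Sobolev space $H^a$ satisfies A.3(a) for some L.

Throughout, N is large. The symbol ≲ hides constants that depend only on p, q and the parameters of the assumptions in force. All $O_P$ statements are uniform over the laws satisfying those assumptions. Proofs are in the Appendix.

### 2.2 Source classes

Let 1 = λ₀ ≥ λ₁ ≥ … be the nonzero singular values of T, with right singular functions $\varphi_i$. Define

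$$B(t)=\sum_{\lambda_i\le t}\langle\varphi,\varphi_i\rangle_F^2,\qquad V(t)=\sum_{\lambda_i>t}\lambda_i^{-2},\qquad G(t)=\sum_i\langle\varphi,\varphi_i\rangle_F^2\,\Big(1\wedge\frac{t^2}{\lambda_i^2}\Big).$$

Write $\bar\beta=\beta\wedge1$ and $s_\rho=d_0/(2\rho+d_0)$.

**Definition 2.1:** *Let θ = (β, ρ, s), with β, ρ > 0 and $0<s\le s_\rho$. The class 𝓕(θ, L) consists of the laws that satisfy A.1, A.2 and*

$$B(t)\le L^2t^{2\beta},\qquad \#\{i:\lambda_i>t\}\le Lt^{-2s}\qquad(0<t\le1).\tag{2.1}$$

**Lemma 2.1:** *i) Under A.1, $\#\{i:\lambda_i>t\}\lesssim t^{-2s_\rho}$.*

*ii) On 𝓕(θ, L), $V(t)\lesssim t^{-2-2s}$ and $G(t)\lesssim t^{2\bar\beta}(1+\log(1/t))$ for t ≤ 1. Moreover A.3($\rho\bar\beta$) holds, with a larger constant in place of L.*

The Tikhonov approximation $\varphi^\alpha=(\alpha I+T^*T)^{-1}T^*T\varphi$ satisfies $\|\varphi^\alpha-\varphi\|_F^2\ge B(\sqrt\alpha)/4$. The condition $\|\varphi^\alpha-\varphi\|_F^2=O(\alpha^\beta)$ of DFR therefore implies the first half of (2.1). By the lemma, the second half is no restriction when $s=s_\rho$.

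## 3 Regularization with an estimated operator

Put ℓ = ⌈log N⌉ and $\Lambda=\ell^{3d+3}$. We use disjoint blocks of observations. The blocks $I_0$, $I_\ell$ and $I_*$ have size ⌊N/4⌋, and $I_1,\dots,I_{\ell-1}$ have size ⌊N/(4ℓ)⌋. The average over $I_k$ is written $E_k$. The quantities

$$\delta_\rho=N^{-\rho/(2\rho+d)},\qquad \varepsilon_N=\Lambda^2\delta_\rho$$

depend on the true ρ and are unknown to the statistician.

### 3.1 A pilot operator

Let $P_j$ be the Lebesgue-orthogonal projection onto the functions of z that are polynomials of degree less than ℓ in each coordinate on each dyadic cube of side $2^{-j}$. Set $P_{-1}=0$, and define $Q_j$ in the same way for w. We use the same letters for the kernels of these projections.

Let $Kg(w)=\int f(z,w)g(z)\,dz$. For $2^{jd}\le N$, estimate the triple $(K,f_Z,f_W)$ by the operator with kernel $E_0[Q_j(w,W)P_j(z,Z)]$ and the functions $E_0P_j(\cdot,Z)$ and $E_0Q_j(\cdot,W)$. The distance between two triples is the sum of the L² operator norm and the two supremum norms of their differences.

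Put $\sigma_j=\Lambda(2^{jd}/N)^{1/2}$. Choose the smallest j whose triple is within $2\sigma_k$ of the k-th triple for all k ≥ j, and call the result $(\hat K,\hat f_Z,\hat f_W)$. If an estimated margin is not bounded below by a positive number, all our estimators are set to zero.

From now on, $\|\cdot\|$ and ⟨·,·⟩ without subscript refer to $H_Z=L^2(\hat f_Z\,dz)$ and $H_W=L^2(\hat f_W\,dw)$. Define two operators from $H_Z$ to $H_W$ by $\hat T=\hat f_W^{-1}\hat K$ and $\tilde T=\hat f_W^{-1}K$. Then

$$\langle\tilde Tg,\psi\rangle=E[g(Z)\psi(W)].\tag{3.1}$$

Let $(\hat\lambda_i,\hat\varphi_i,\hat\psi_i)$ be the singular system of $\hat T$. Let $\Pi_t$ be the orthogonal projection onto the span of the $\hat\varphi_i$ with $\hat\lambda_i>t$.

**Lemma 3.1:** *Under A.1 and A.2 there is an event 𝓔, determined by $I_0$ and with probability tending uniformly to one, on which:*

*i) both estimated margins lie in [1/(2L), 2L], and $\|\hat T-\tilde T\|\lesssim\varepsilon_N/\Lambda$;*

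*ii) $\sum_{\hat\lambda_i>t}\hat\lambda_i^{-2}\le4V(t/2)$ for all $t\ge\varepsilon_N$;*

*iii) $\|(I-\Pi_t)\varphi\|^2\lesssim B(2t)+G(\varepsilon_N)$ for all t > 0.*

### 3.2 Spectral cut-off

Direct inversion of $\hat T$ would magnify its error. We use it only to choose instruments and to correct residuals on fresh data. Starting from g⁰ = 0, define for k = 1, …, ℓ

$$g^k=g^{k-1}+\sum_{\hat\lambda_i>t}\hat\lambda_i^{-1}\,E_k\big[(Y-g^{k-1}(Z))\hat\psi_i(W)\big]\,\hat\varphi_i ,\tag{3.2}$$

and put $\hat g_t=g^\ell$.

**Lemma 3.2:** *Under A.1 and A.2, on 𝓔 and for $t\ge\varepsilon_N$,*

$$E\big[\|\hat g_t-\varphi\|^2\mid I_0\big]\lesssim B(2t)+V(t/2)/N+G(\varepsilon_N).$$

The lemma says nothing below the unknown level $\varepsilon_N$. A large difference between two of these estimators may therefore be a feature of φ, or it may be a magnified error in $\hat T$. A rule for choosing t must separate these two cases.

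## 4 Statistical inverse problem

### 4.1 Estimation

A *candidate* c consists of a function $g_c\in H_Z$ and three positive numbers: a cut-off $t_c$, a claimed accuracy $\tau_c$ and a tolerance $\mu_c$.

**Definition 4.1:** *A list is a set of at most ℓ⁶ candidates, together with a number $t=t_{cc'}$ for each unordered pair, all computed without $I_*$. With $\bar\tau=\tau_c\vee\tau_{c'}$, we require*

$$t\ge t_c\wedge t_{c'},\qquad \mu_c\vee\mu_{c'}\le t\bar\tau,\qquad \|(I-\Pi_t)(g_c-g_{c'})\|\le4\bar\tau .\tag{4.1}$$

For each pair we build one instrument ψ, aimed at the difference between the two candidates:

$$\Delta=g_c-g_{c'},\qquad x=\|\Pi_t\Delta\|,\qquad \psi=\sum_{\hat\lambda_i>t}\hat\lambda_i^{-1}\langle\Delta,\hat\varphi_i\rangle\hat\psi_i .$$

It satisfies

$$\hat T^*\psi=\Pi_t\Delta,\qquad\langle\hat T\Delta,\psi\rangle=x^2,\qquad\|\psi\|\le x/t.\tag{4.2}$$

We next measure how strongly ψ(W) depends on Z, including at resolutions finer than that of the pilot. Let J be the least integer with $2^{Jp}\ge N^2$. Put $D_j=P_j-P_{j-1}$, $\omega_j=\Lambda2^{jp/4}N^{-1/2}$ and $n=|I_*|$. Define

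$$M_j=\frac1{n(n-1)}\sum_{k\ne l\in I_*}\psi(W_k)\psi(W_l)D_j(Z_k,Z_l),$$

$$S_j^2=(M_j-\omega_j^2\|\psi\|^2)_+,\qquad S^2=\sum_{j=0}^JS_j^2 .$$

Let $\hat L=\sup\hat f_Z\vee\sup(1/\hat f_Z)$. The candidate c *survives* if, for every c′ ≠ c,

$$|E_*[(Y-g_c(Z))\psi(W)]|\le2\hat L^{1/2}\tau_cS+\mu_c\|\psi\|,\tag{4.3}$$

and, whenever $t_c\le t_{cc'}$,

$$S\le2\hat L^{1/2}x,\qquad E_*[\Delta(Z)\psi(W)]\ge x^2-x\|\Delta\|/2 .\tag{4.4}$$

The *selected function* is $g_c$ for a survivor with the smallest $\tau_c$. It is zero if no candidate survives. Put

$$\gamma(\rho,a)=1\wedge\frac{4(\rho+a)}{4\rho+p},$$

so that γ = 1 exactly when a ≥ p/4.

**Proposition 4.1:** *Assume A.1 and A.2, and fix a, C₀ > 0. Call a candidate c correct if*

$$t_c\ge\varepsilon_N,\qquad\|g_c-\varphi\|\le\tau_c,\qquad C_0\mu_c\ge\Lambda^3N^{-\gamma(\rho,a)/2},$$

*and $\|(I-P_j)(g_c-\varphi)\|_2\le C_0\Lambda2^{-ja}$ for −1 ≤ j ≤ J. For any list, with probability tending uniformly to one, the selected function is within $(32L+13)\tau_c$ of φ for every correct c.*

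Let $\mathcal S_a$ be the set of g such that $\|(I-P_j)g\|_2\le\Lambda2^{-ja}$ for −1 ≤ j ≤ J.

**Definition 4.2:** *The estimator $\hat\varphi$ is the function selected from the following list. All tolerances equal $\mu=\Lambda^3N^{-1/2}$. There is one candidate for each pair $(t_c,\tau_c)$ of integer powers of 2 in [1/N, N] with $t_c\tau_c\ge\mu$. Its function $g_c$ is the projection in $H_Z$ of $\hat g_{t_c}$ onto the closed convex set*

$$\{g\in\mathcal S_{p/4}:\ \|(I-\Pi_{t_c})g\|\le\tau_c\}.$$

*Finally, $t_{cc'}=t_c\wedge t_{c'}$.*

Conditions (4.1) hold by construction. The estimator depends only on the data.

### 4.2 Consistency and speed of convergence

**Theorem 4.1:** *Under A.1, A.2 and A.3(p/4), for every ρ > 0 and every L,*

$$\|\hat\varphi-\varphi\|_F^2=O_P\Big(\inf_{0<t\le1}\Big\{B(8t)+\frac{V(t)}N+\frac{\Lambda^6}{Nt^2}\Big\}+G(\varepsilon_N)\Big).\tag{4.5}$$

*In particular $\hat\varphi$ is consistent at each such F, and*

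$$\|\hat\varphi-\varphi\|_F^2=O_P\Big(\inf_{0<\alpha\le1}\Big\{\|\varphi^\alpha-\varphi\|_F^2+\frac1N\sum_i\frac{\lambda_i^2}{(\alpha+\lambda_i^2)^2}+\frac{\Lambda^6}{N\alpha}\Big\}+G(\varepsilon_N)\Big).\tag{4.6}$$

The first two terms in (4.6) are the risk of Tikhonov's method when T is known and Tφ is observed in white noise of level $N^{-1/2}$. The third pays for the choice of the cut-off, and the last for the estimation of T. In Theorem 4.1 of DFR the leading stochastic term is 1/(Nα²), and α has to be supplied.

Now define

$$\kappa_1(\theta)=\frac\beta{\beta+1+s},\qquad\kappa_2(\theta)=\frac{2\rho\bar\beta}{2\rho+d},\qquad\kappa=\kappa_1\wedge\kappa_2,\qquad\gamma(\theta)=\gamma(\rho,\rho\bar\beta),$$

and let $\Theta^*=\{\theta:\rho\bar\beta\ge p/4\}$.

**Theorem 4.2:** *For every θ ∈ Θ\* and every L, the same estimator satisfies, on 𝓕(θ, L),*

$$\|\hat\varphi-\varphi\|_F^2=O_P\big(N^{-\kappa_1}+\Lambda^5N^{-\kappa_2}\big).$$

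*If 2ρ ≥ d max(β, 1/β), then θ ∈ Θ\* and κ₁ < κ₂, so the bound is $O_P(N^{-\beta/(\beta+1+s)})$.*

**Proposition 4.2:** *Fix θ and θ′ = (β′, ρ′, s′). There are L and c > 0 with the following property. For large N, every estimator has squared error at least $cN^{-e}$, with probability at least 1/5, under some F with T one to one, where:*

*i) F ∈ 𝓕(θ, L), if e is any of $\kappa_1(\theta)$, $\dfrac{2\rho\bar\beta}{2\rho+p}$ and $\dfrac{4\rho\beta}{4\rho+q}$;*

*ii) F ∈ 𝓕(θ, L) ∪ 𝓕(θ′, L), if $e=\gamma(\theta)\dfrac{\beta'}{1+\beta'}$.*

Thus, for L large enough, Theorem 4.2 gives the exact minimax order when κ₁ < κ₂. When q ≤ p it gives the minimax exponent on all of Θ\*.

The exponent κ₁ is not new. If $\lambda_i^2\asymp i^{-u}$ and $|\langle\varphi,\varphi_i\rangle_F|\lesssim i^{-v}$, it is the exponent (2v−1)/(2v+u) of Hall and Horowitz (2005). Here it is reached with no link condition and no knowledge of θ or L.

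**Remark 4.1:** The conditions β ≤ 2 and p/(2ρ) ≤ β/(2+β) of DFR imply θ ∈ Θ\*. Under them, κ > β/(β+2) whenever q < 2ρ min(1+β, 2/β), and hence for all q ≤ p. Some restriction on q is unavoidable. By Proposition 4.2 i), no estimator attains the DFR exponent uniformly on our classes if q > 4ρ(1+β). DFR derive their theorem from high-level rate assumptions in which q does not appear.

### 4.3 Attainable speeds of convergence

Let Θ be any set of parameters. A function e: Θ → (0,∞) is *attainable* if one estimator has squared error $O_P(N^{-e'})$ on 𝓕(θ, L), for all θ ∈ Θ, all L and all e′ < e(θ).

**Theorem 4.3:** *Consider the condition*

$$e(\theta)\wedge e(\theta')\le\gamma(\theta)\,\frac{\beta'}{1+\beta'}\qquad\text{for all }\theta,\theta'\in\Theta.\tag{4.7}$$

*i) If e ≤ κ and (4.7) holds, then one estimator has squared error $O_P(\Lambda^8N^{-e(\theta)})$ on every 𝓕(θ, L) with θ ∈ Θ.*

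*ii) Every attainable e satisfies (4.7).*

*iii) Suppose that q ≤ p, or that κ₁ ≤ κ₂ on Θ. Then e is attainable if and only if e ≤ κ and (4.7) holds.*

**Corollary 4.1:** *Let p and q be arbitrary, and let θ₀ ∉ Θ\*. No function equal to κ on Θ\* and positive at θ₀ is attainable on Θ\* ∪ {θ₀}. Consequently, for a < p/4, no estimator satisfies Theorem 4.1 with A.3(a) in place of A.3(p/4).*

The threshold has a simple interpretation. An oscillating component of T of size $\eta=N^{-2\rho/(4\rho+p)}$ cannot be detected. It can carry a part of φ of size $\eta^{\bar\beta}$, and so shift E[Y | W] by $\eta^{1+\bar\beta}$. This shift exceeds $N^{-1/2}$ exactly when $\rho\bar\beta<p/4$. An estimator that is optimal for smoother operators must then treat the shift as signal and magnify it.

**Example 4.1:** Let p = q = 1, θ = (1, 1/8, 4/5) and θ′ = (1/4, 2, 1/5). The minimax exponents are 1/5 and 5/29. By (4.7), every estimator has exponent at most 2/15 on one of the two classes.

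**Example 4.2:** Since x² ∧ y² ≤ xy for x, y > 0, the function e = min{κ, γ², (β/(1+β))²} satisfies (4.7) on the whole parameter space. If optimality is given up, one estimator therefore has a polynomial rate on every class.

## 5 Concluding remarks

In the model of A.1 and A.2, smoothness p/4 of φ is what is needed to choose the regularization from the data at no cost in the rate. Some questions remain.

*i)* If q > p and κ₂ < κ₁, we have not shown that κ is the minimax exponent. This gap does not affect Corollary 4.1.

*ii)* The powers of log N in the thresholds were chosen to shorten the proofs. They would need calibration for use in practice.

*iii)* Like the rate theorems of DFR, our results exclude variables common to Z and W.

## APPENDIX

## A Proofs

### A.1 Proof of Lemma 2.1

*i)* Expand f by Taylor's formula in the argument of dimension d₀, on $k^{d_0}$ equal cubes. This approximates T by an operator of rank $\lesssim k^{d_0}$, with Hilbert–Schmidt error $\lesssim k^{-\rho}$. Hence $\#\{\lambda_i>t\}\lesssim k^{d_0}+k^{-2\rho}t^{-2}$. Take $k=\lceil t^{-2/(2\rho+d_0)}\rceil$.

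*ii)* The bound on V is immediate. The bound on G follows from

$$\sum_{\lambda_i>t}\frac{\langle\varphi,\varphi_i\rangle_F^2}{\lambda_i^2}\le\sum_{k\ge0:\,2^kt<1}\frac{B(2^{k+1}t)}{(2^kt)^2}\lesssim t^{2\bar\beta-2}(1+\log(1/t)).$$

The part of φ with $\lambda_i>t$ equals $T^*v$, where $\|v\|_F^2$ is the left-hand side above. The function $T^*v=f_Z^{-1}\int f(\cdot,w)v(w)\,dw$ has Hölder norm $\lesssim\|v\|_F$. Take $t=2^{-j\rho}$ and replace $T^*v$ by its Taylor polynomials on cubes of side $2^{-j}$. The squared distance to φ is then $\lesssim B(t)+t^2\|v\|_F^2=G(t)$. ∎

### A.2 Proof of Lemma 3.1

We use the matrix Bernstein inequality (Tropp (2012), Theorem 1.6). Let $X_k$ be independent centered $d_1\times d_2$ matrices of norm at most R, with $\|\sum EX_kX_k'\|\vee\|\sum EX_k'X_k\|\le v$. Then

$$P\Big(\big\|\textstyle\sum X_k\big\|\ge y\Big)\le(d_1+d_2)\exp\{-y^2/(2v+2Ry/3)\}.$$

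*i)* At level j, the vectors of local orthonormal Legendre polynomials in z and in w have squared length at most $m_j=(\ell^22^j)^d$. Apply the inequality to their centered outer products, with $R=2m_j$ and $v\le NLm_j$. The stochastic error of the operator is

$$\lesssim(m_j\ell/N)^{1/2}+m_j\ell/N\lesssim\ell^{2d+1}(2^{jd}/N)^{1/2}.$$

By the scalar case, each coefficient of each margin has error $\lesssim\ell^{d+1}N^{-1/2}$. At most $\ell^d$ basis functions are nonzero at any point, so the error in supremum norm is $\lesssim\ell^{5d/2+1}(2^{jd}/N)^{1/2}$. With large enough constants, these bounds hold for all j on an event 𝓔 of probability at least 1 − 1/N.

By Cauchy–Schwarz, $\int|P_j(z,z')|\,dz'\le\ell^p$, and similarly for $Q_j$. Once ℓ > ρ, the bias of the j-th triple is therefore $\lesssim\ell^d2^{-j\rho}$.

Let j₀ be the least j with $2^j\ge N^{1/(2\rho+d)}$. On 𝓔, the total error at each level j ≥ j₀ is at most $\sigma_j$. The chosen level is thus at most j₀, and its error is at most $3\sigma_{j_0}\lesssim\varepsilon_N/\Lambda$. This proves i).

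*ii)* The operator $T^\circ=(\hat f_W/f_W)^{1/2}\,\tilde T\,(\hat f_Z/f_Z)^{1/2}$ from $H_Z$ to $H_W$ is unitarily equivalent to T. Under this equivalence φ becomes $\varphi^\circ=(f_Z/\hat f_Z)^{1/2}\varphi$. The bounds just proved give

$$\|T^\circ-\hat T\|\lesssim\varepsilon_N/\Lambda,\qquad\|\varphi^\circ-\varphi\|\lesssim\varepsilon_N\|\varphi\|_F\le G(\varepsilon_N)^{1/2}.$$

Weyl's inequality gives $|\hat\lambda_i-\lambda_i|\le t/2$ for $t\ge\varepsilon_N$, and ii) follows.

*iii)* Let $u>t\ge\varepsilon_N$. Let $\Pi_u^\circ$ project onto the right singular functions of $T^\circ$ with singular value above u. Put $X=(I-\Pi_t)\Pi^\circ_u$, and let $\bar X$ be the corresponding product of left projections.

Multiplying $T^\circ-\hat T$ by projections on both sides gives $\|\bar XT^\circ-\hat TX\|\le\|T^\circ-\hat T\|$. Hence $u\|\bar X\|\le\|T^\circ-\hat T\|+t\|X\|$. The adjoints give the same inequality with X and $\bar X$ exchanged. We obtain Wedin's bound

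$$\|X\|\le\|T^\circ-\hat T\|/(u-t).$$

Split $\varphi^\circ$ into its part with $\lambda_i\le2t$ and its parts $\varphi^{(k)}$ with $2^kt<\lambda_i\le2^{k+1}t$, for k ≥ 1. Only O(ℓ) of these are nonzero. Then

$$\|(I-\Pi_t)\varphi^\circ\|\lesssim B(2t)^{1/2}+\frac{\varepsilon_N}\Lambda\sum_k\frac{\|\varphi^{(k)}\|}{2^kt}\lesssim B(2t)^{1/2}+\frac{\ell^{1/2}}{\Lambda}G(\varepsilon_N)^{1/2}.$$

For $t<\varepsilon_N$, use monotonicity in t and $B(2\varepsilon_N)\le4G(\varepsilon_N)$. ∎

### A.3 Proof of Lemma 3.2

Since f ≤ L and E[Y² | W] ≤ L, on 𝓔 we have, for fixed g and ψ,

$$E[g(Z)^2\psi(W)^2]\lesssim\|g\|^2\|\psi\|^2,\qquad E[Y^2\psi(W)^2]\lesssim\|\psi\|^2.\tag{A.1}$$

Let $R=\sum_{\hat\lambda_i>t}\hat\lambda_i^{-1}\langle\cdot,\hat\psi_i\rangle\hat\varphi_i$, so that $R\hat T=\Pi_t$ and ‖R‖ ≤ 1/t. By (3.1), the increment in (3.2) equals $R\tilde T(\varphi-g^{k-1})+\xi_k$, where $\xi_k$ is centered given the earlier blocks. Since $g^{k-1}$ lies in the range of $\Pi_t$,

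$$\varphi-g^k=(I-\Pi_t)\varphi+R(\hat T-\tilde T)(\varphi-g^{k-1})-\xi_k .$$

Put $y_k^2=E[\|\varphi-g^k\|^2\mid I_0]$ and V = V(t/2). Lemma 3.1 and (A.1) give

$$y_k\le\|(I-\Pi_t)\varphi\|+C\Lambda^{-1}y_{k-1}+C(V/|I_k|)^{1/2}(1+y_{k-1}).\tag{A.2}$$

By Lemma 2.1 i), $V\lesssim\delta_\rho^{-2-2s_\rho}\le N^{1-s_\rho^2}$. The total coefficient of $y_{k-1}$ in (A.2) is therefore at most 1/4, and

$$y_{\ell-1}\lesssim\|(I-\Pi_t)\varphi\|+(\ell V/N)^{1/2}+4^{-\ell}\|\varphi\|_F .$$

The last term is at most $G(\varepsilon_N)^{1/2}$. Apply (A.2) once more, with $|I_\ell|=\lfloor N/4\rfloor$. The factor $\Lambda^{-1}$ absorbs $\ell^{1/2}$, and Lemma 3.1 iii) completes the proof. ∎

### A.4 Proof of Proposition 4.1

*Two survivors are close.* Let c and c′ survive. By (4.1), at least one of them was subject to (4.4). These two inequalities do not change when c and c′ are exchanged. Adding the two inequalities (4.3), and using (4.1), (4.2) and (4.4), we get

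$$x^2-x\|\Delta\|/2\le E_*[\Delta(Z)\psi(W)]\le(8\hat L+2)\bar\tau x .$$

Thus $x\le\|\Delta\|/2+(8\hat L+2)\bar\tau$, which is also true if x = 0. Since $\|\Delta\|\le x+4\bar\tau$,

$$\|\Delta\|\le(16\hat L+12)\bar\tau.\tag{A.3}$$

On 𝓔 we have $\hat L\le2L$. It is therefore enough to show that a correct candidate c with the smallest $\tau_c$ survives.

*Concentration.* Condition on all blocks except $I_*$, and work on 𝓔. The tests of c involve O(ℓ⁷) averages and U-statistics. By Chebyshev's inequality, with probability 1 − O(1/ℓ), each is within ℓ⁴ standard deviations of its mean. We work on this event.

Fix c′, and put $b=\int f(\cdot,w)\psi(w)\,dw=\hat f_Z\tilde T^*\psi$. The mean of $M_j$ is $\|D_jb\|_2^2$. Hoeffding's variance formula, with f ≤ L and $\iint D_j^2\le(\ell2^j)^p$, gives

$$\operatorname{Var}M_j\lesssim\|\psi\|^2\|D_jb\|_2^2/N+\|\psi\|^4(\ell2^j)^p/N^2 .$$

Hence $\big|M_j-\|D_jb\|_2^2\big|\le\frac12\|D_jb\|_2^2+\omega_j^2\|\psi\|^2$. It follows that

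$$S^2\le\tfrac32\|b\|_2^2,\qquad\|D_jb\|_2\le\sqrt2\,S_j+2\omega_j\|\psi\|.\tag{A.4}$$

*Test (4.4).* Here $t\ge t_c\ge\varepsilon_N$. By (4.2) and Lemma 3.1, $\|b\|_2\le\hat L^{1/2}(1+C/\Lambda)x$. With (A.4), this gives the first inequality. The second follows from (3.1) and (A.1), because

$$|E_*[\Delta(Z)\psi(W)]-x^2|\lesssim(\varepsilon_N/\Lambda+\ell^4N^{-1/2})\|\Delta\|\|\psi\|\lesssim x\|\Delta\|/\Lambda .$$

*Test (4.3).* Put $h=\varphi-g_c$. Correctness gives $\|h\|_2\lesssim\Lambda$ and $\|D_jh\|_2\lesssim\Lambda2^{-ja}$. The average in (4.3) has mean $\int bh$, and by (A.1) it deviates from this mean by $\lesssim\ell^4\Lambda N^{-1/2}\|\psi\|$.

Let k ≤ J be the least integer with $2^k\ge N^{2/(4\rho+p)}$. The function b has Hölder norm ≲ ‖ψ‖, so $\|(I-P_k)b\|_2\lesssim2^{-k\rho}\|\psi\|$. By (A.4) and Cauchy–Schwarz,

$$\begin{aligned}\Big|\int bh\Big|&\le\sum_{j=0}^k\|D_jb\|_2\|D_jh\|_2+\|(I-P_k)b\|_2\|(I-P_k)h\|_2\\&\le\sqrt2\,S\|h\|_2+C\|\psi\|\Big\{\Lambda^2N^{-1/2}\sum_{j=0}^k2^{j(p/4-a)}+\Lambda2^{-k(\rho+a)}\Big\}.\end{aligned}$$

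The first term is at most $2\hat L^{1/2}\tau_cS$. Since $N^{-1/2}2^{kp/4}\asymp2^{-k\rho}$, the expression in braces is $\lesssim\ell\Lambda^2N^{-\gamma(\rho,a)/2}=o(\mu_c)$. The deviation from the mean is also $o(\mu_c)\|\psi\|$. Hence (4.3) holds. ∎

### A.5 Proof of Theorems 4.1 and 4.2

Choose t ≤ 1 that attains the infimum in (4.5) within a factor 2. Let $t_c$ be the least power of 2 not below $2t\vee\varepsilon_N$. Then

$$B(2t_c)\le B(8t)+16G(\varepsilon_N),\qquad V(t_c/2)\le V(t).$$

Let $\tau_c$ be the least power of 2 not below $\|\hat g_{t_c}-\varphi\|\vee(\mu/t_c)$. By Lemma 3.2 and Markov's inequality, $\tau_c^2$ has the order stated in (4.5). Moreover $(t_c,\tau_c)$ belongs to the list with probability tending to one.

By A.3(p/4), φ belongs to $\mathcal S_{p/4}$. Since $\hat g_{t_c}$ lies in the range of $\Pi_{t_c}$, we also have $\|(I-\Pi_{t_c})\varphi\|\le\tau_c$. So φ lies in the convex set of Definition 4.2, and projection onto that set does not increase the distance to φ.

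The candidate is therefore correct, with a = p/4 and C₀ = 2. Proposition 4.1 gives (4.5), since ‖·‖ and $\|\cdot\|_F$ are equivalent on 𝓔. For fixed F, both B and G tend to zero at the origin, which gives consistency. With α = t², (4.6) follows from

$$B(8t)\le65^2\|\varphi^\alpha-\varphi\|_F^2,\qquad V(t)\le4\sum_i\frac{\lambda_i^2}{(\alpha+\lambda_i^2)^2}.$$

For Theorem 4.2, apply Lemma 2.1 ii) and (4.5) with $t^2=N^{-1/(\beta+1+s)}$. Because s > 0, the term $\Lambda^6/(Nt^2)$ is $o(N^{-\kappa_1})$. Finally, 2ρ ≥ d max(β, 1/β) implies $\rho\bar\beta\ge d/2$ and κ₂ ≥ β/(β+1) > κ₁. ∎

### A.6 Proof of Theorem 4.3 and Corollary 4.1

*The list.* Divide (0,ℓ]² × (0,1]² into ℓ⁶ cubes of side 1/ℓ. In each cube that meets the graph of e, choose one point (θ, e(θ)) of the graph. Put $\nu_\theta=N^{-e(\theta)/2}$, and define a candidate by

$$t_\theta=\Lambda^3\delta_\rho\vee\nu_\theta^{1/\beta},\qquad\tau_\theta=\Lambda^4\nu_\theta,\qquad\mu_\theta=\Lambda^3N^{-\gamma(\theta)/2}.$$

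Here β and ρ are the candidate's own parameters. The function $g_\theta$ is the projection of $\hat g_{t_\theta}$ onto

$$\mathcal C_\theta=\{g\in\mathcal S_{\rho\bar\beta}:\ \|(I-\Pi_u)g\|\le\Lambda(u\wedge1)^\beta+\tau_\theta\ \text{ for all }u\ge1/N\}.$$

For a pair labelled so that β ≤ β′, put $\bar\nu=\nu_\theta\vee\nu_{\theta'}$ and $t=\Lambda^3\delta_\rho\vee\bar\nu^{1/\beta}$.

We check (4.1). First, $t\ge t_\theta$. Second, (4.7) applied to (θ, θ) and to (θ′, θ) gives

$$N^{-\gamma(\theta)/2}\vee N^{-\gamma(\theta')/2}\le\bar\nu^{1+1/\beta}\le t\bar\nu .$$

Third, e ≤ κ₂ means that $\delta_\rho^{\bar\beta}\le\nu_\theta$. Hence $(t\wedge1)^{\beta'}\le(t\wedge1)^\beta\le\Lambda^3\bar\nu$, and both functions of the pair satisfy $\|(I-\Pi_t)g\|\le2\bar\tau$.

*A correct candidate.* Let F ∈ 𝓕(θ, L) with θ ∈ Θ. Let $\theta_N$ be the parameter chosen in the cube that contains (θ, e(θ)). Changing an exponent by O(1/ℓ) changes a power of any number in $[N^{-3},N^3]$ by a bounded factor. In the bounds below we may therefore exchange θ and $\theta_N$.

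Lemmas 2.1 and 3.1 give $\|(I-P_j)\varphi\|_2\lesssim\ell2^{-j\rho\bar\beta}$ for j ≤ J, and

$$\|(I-\Pi_u)\varphi\|\lesssim(u\wedge1)^\beta+\ell^{1/2}\Lambda^2\nu_\theta .$$

Hence $\varphi\in\mathcal C_{\theta_N}$. Also $t_{\theta_N}\ge\varepsilon_N$. By Lemma 3.2 and e ≤ κ, the conditional mean squared error of $\hat g_{t_{\theta_N}}$ is

$$\lesssim t_{\theta}^{2\beta}+t_{\theta}^{-2-2s}/N+\ell\Lambda^4\nu_\theta^2\lesssim\Lambda^6\nu_\theta^2 .$$

By Markov's inequality, $\theta_N$ is correct, with $a=\rho\bar\beta$, with probability tending to one. Proposition 4.1 proves i).

Part ii) follows from Proposition 4.2 ii). Under either hypothesis of iii), Proposition 4.2 i) shows that e ≤ κ is necessary, which proves iii).

*The corollary.* We have γ(θ₀) < 1. Given e(θ₀) > 0, choose β′ so small that γ(θ₀)β′/(1+β′) < e(θ₀). As ρ′ → ∞, the parameter $\theta'=(\beta',\rho',s_{\rho'})$ enters Θ\*, and κ(θ′) tends to β′/(1+β′). So (4.7) fails for large ρ′.

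If (4.5) held under A.3(a) for some a < p/4, the proof of Theorem 4.2 would make κ attainable on $\{\rho\bar\beta\ge a\}$. This set is strictly larger than Θ\*, a contradiction. ∎

## B Counterexamples: proof of Proposition 4.2

### B.1 A family of laws

On $[-1,1]\times[0,1]^{p+q}$ we use densities of the form

$$\frac12\Big\{1+\sum_{i=1}^mu_i(z)v_i(w)+3y\sum_{i=1}^mr_iv_i(w)\Big\}.\tag{B.1}$$

The functions $u_i$ and $v_i$ are smooth and have integral zero. The $v_i$ are orthonormal, and the Gram matrix Γ of the $u_i$ is invertible.

Both Z and W are then uniform, and $E[Y\mid W]=\sum r_iv_i(W)$. The nonzero singular values of T are 1 and the square roots of the eigenvalues of Γ. Moreover

$$\varphi=\sum_i(\Gamma^{-1}r)_iu_i,\qquad B(t)\le t^{2\beta}\,|\Gamma^{-(1+\beta)/2}r|^2 .\tag{B.2}$$

In all our examples the expression in braces is at least 1/2 for large N. The Kullback divergence between two such laws is then bounded by a constant times the squared L² distance between their densities.

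Each law can be modified to make T one to one. Apply Gram–Schmidt to the polynomials to get a smooth orthonormal basis $(u_j')$ of the orthogonal complement of $\{1,u_1,\dots,u_m\}$. Construct $(v_j')$ in the same way. Inside the braces, add $\sum_ja_ju_j'(z)v_j'(w)$, with $0<a_j\le2^{-j}$ so small that the Hölder norm of the sum, of order ρ∨ρ′, is at most $N^{-2}$.

This leaves φ and B unchanged, and adds at most log₂(1/t) singular values above t. It changes the law of the sample by at most 1/N in total variation. It is therefore enough to obtain probability 1/4 for laws of the form (B.1).

In a given dimension n, fix $\chi\in C_c^\infty((0,1)^n)$ with $\|\chi\|_2=1$, orthogonal to all polynomials of degree at most 2. For $i\in\{0,\dots,k-1\}^n$ and signs $\zeta_i=\pm1$, put

$$\chi_i(x)=\chi(kx-i),\qquad\sigma_\zeta=\sum_i\zeta_i\chi_i,\qquad\eta=k^{-\rho}.$$

Then $\|\sigma_\zeta\|_2=1$, and $\eta\sigma_\zeta$ has bounded Hölder norm of order ρ. Let h₁ and h₂ be the normalized Legendre polynomials of degrees 1 and 2 in the first coordinate, and let c₀ = 1/30.

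### B.2 Two testing bounds

The following facts are standard; see Tsybakov (2009), Chapter 2.

*(F)* For M ≥ 8, there are at least $2^{M/8}$ sign vectors of length M that differ pairwise in at least M/8 places. Suppose the Kullback divergences between the corresponding sample laws are at most M/50. By Fano's inequality, for large M every rule for identifying the vector errs with probability at least 1/2 under one of them.

*(M)* Let $F_0$ have density π₀ ≥ 1/4. Let $F_\zeta$ have density $\pi_\zeta=\pi_0+\eta\sigma_\zeta A$, where A is bounded and does not depend on ζ. The bumps have disjoint supports, so

$$\int\frac{\pi_\zeta\pi_{\zeta'}}{\pi_0}=1+\sum_i\zeta_i\zeta_i'w_i,\qquad0\le w_i\lesssim\eta^2k^{-n}.$$

One plus the chi-square divergence of the uniform mixture of the $F_\zeta^N$ from $F_0^N$ is thus at most

$$\prod_i\cosh(Nw_i)\le\exp(CN^2k^{-4\rho-n}).$$

Take k of order $N^{2/(4\rho+n)}$, with a large constant. The total variation distance is then at most 1/2. If every $\varphi_\zeta$ is at distance at least 2y from the solution under $F_0$, any estimator has error at least y with probability at least 1/4, under $F_0$ or under some $F_\zeta$.

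### B.3 One class

*The exponent κ₁.* Let k be a power of 2, let $m=k^{d_0}$, and let H be an m × m Hadamard matrix. Use bumps in the first d₀ coordinates of z and of w. Put $\lambda=m^{-1/(2s)}$ and

$$u_i=\lambda\sum_jH_{ij}\chi_j,\qquad v_i=m^{1/2}\chi_i,\qquad r_i=\lambda^{1+\beta}m^{-1/2}\zeta_i .$$

Since $s\le s_\rho$, we have $\lambda m^{1/2}\le k^{-\rho}$, so A.1 holds. Also Γ = λ²I and $m=\lambda^{-2s}$, so (2.1) holds by (B.2).

On the set of signs in (F), the solutions are at squared distance at least $\lambda^{2\beta}/2$. The divergences are $\lesssim N\lambda^{2+2\beta}$. Choose k so that $N\lambda^{2+2\beta+2s}$ lies between two small positive constants. Then (F) applies, and $\lambda^{2\beta}\asymp N^{-\kappa_1}$.

*The exponent $2\rho\bar\beta/(2\rho+p)$.* Take n = p, m = 1 and v₁ = h₁. If β ≤ 1, let $u_1=\eta\sigma_\zeta$ and $r_1=\eta^{1+\beta}$. If β > 1, let $u_1=c_0h_1+\eta\sigma_\zeta$ and r₁ = c₀.

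By (B.2) these laws lie in 𝓕(θ, L), and the squared separation is $\gtrsim\eta^{2\bar\beta}$. The divergences are ≲ Nη². Apply (F) with k a large multiple of $N^{1/(2\rho+p)}$.

*The exponent 4ρβ/(4ρ+q).* Take n = q, m = 1, u₁ = ηh₁, $v_1=\sigma_\zeta$ and $r_1=\eta^{1+\beta}$. Then $\varphi_\zeta=\eta^\beta h_1$. Let $F_0$ be the uniform law, for which φ = 0. All these laws lie in 𝓕(θ, L), and (M) applies.

### B.4 Two classes

Let e = γ(θ)β′/(1+β′). If γ(θ) = 1, then e > κ₁(θ′). If γ(θ) < 1 and $\beta'\ge\bar\beta$, then $e\ge4\rho\bar\beta/(4\rho+p)\ge2\rho\bar\beta/(2\rho+p)$. In both cases the claim follows from B.3.

Suppose now that γ(θ) < 1 and $\beta'<\bar\beta$. Take n = p and k as in (M), so that $\eta^{1+\bar\beta}\asymp N^{-\gamma(\theta)/2}$. Put

$$\lambda=\eta^{(1+\bar\beta)/(1+\beta')}\le\eta .$$

We define $F_\zeta$ below. The law $F_0$, with solution $\varphi_{F_0}$, is obtained by deleting the terms $\eta\sigma_\zeta$ and keeping the same r.

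*Case β ≤ 1.* Take m = 1, $u_1=\lambda h_2+\eta\sigma_\zeta$, v₁ = h₂ and $r_1=\mu=\eta^{1+\beta}$. Since Γ ≥ η², (B.2) gives $F_\zeta\in\mathcal F(\theta,L)$. Since $\mu=\lambda^{1+\beta'}$, it also gives $F_0\in\mathcal F(\theta',L)$. Furthermore

$$\int\varphi_{F_0}h_2=\frac\mu\lambda,\qquad\int\varphi_\zeta h_2=\frac{\mu\lambda}{\lambda^2+\eta^2}\le\frac\mu{2\lambda}.$$

*Case β > 1.* Take m = 2, $v_i=h_i$, $u_1=c_0h_1+\eta\sigma_\zeta$ and $u_2=\lambda h_2+\eta\sigma_\zeta$. Then

$$\Gamma=\begin{pmatrix}c_0^2+\eta^2&\eta^2\\\eta^2&\lambda^2+\eta^2\end{pmatrix}$$

does not depend on ζ. Its largest eigenvalue $\Gamma_+\ge c_0^2$ has eigenvector (1, μ), where $\mu=\eta^2/(\Gamma_+-\lambda^2-\eta^2)\asymp\eta^2$.

Take r = c₀(1, μ). By (B.2), $F_\zeta\in\mathcal F(\theta,L)$. Since $\mu\asymp\lambda^{1+\beta'}$, we also have $F_0\in\mathcal F(\theta',L)$. Furthermore

$$\int\varphi_{F_0}h_2=\frac{c_0\mu}\lambda,\qquad\int\varphi_\zeta h_2=\frac{c_0\mu\lambda}{\Gamma_+}.$$

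In both cases, for every ζ,

$$\|\varphi_{F_0}-\varphi_\zeta\|_2^2\gtrsim(\mu/\lambda)^2\asymp N^{-\gamma(\theta)\beta'/(1+\beta')},$$

and (M) completes the proof. ∎
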